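\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vpi}{\boldsymbol{\pi}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\avg}{\hat{\mathbf{x}}}
\newcommand{\zCG}{z^{CG}}
\newcommand{\zs}{z^{\mathrm{surr}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\title{A Short Convergence Proof for Weight Updates\\ in Aggregated Column Generation}
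\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregated column generation shrinks a Dantzig--Wolfe master problem by keeping one weighted combination from each group of linking constraints. Kothari, Luedtke, and Marshall proved that when the weights are moved along the constraint residuals, the gap to the Dantzig--Wolfe bound has limit inferior zero. Their proof tracks the distance from the weights to an optimal Lagrange multiplier. We give a proof of a few lines that uses only the Pythagorean theorem and compactness. It needs no duality, allows any bounded step sizes with divergent sum, and also recovers optimal primal solutions. In the printed statement of their theorem, the limit inferior is placed on the bound instead of the gap. We show by example that this version is false, and that it becomes true under an interiority condition.
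\end{abstract}

\section{Introduction}
\label{sec:intro}

In a two-stage stochastic mixed-integer program (SMIP), a decision $\x$ is fixed first, and a recourse decision $\y_k$ is taken once scenario $k\in[K]:=\{1,\dots,K\}$ has occurred. Let $p_k$, $\mathbf q_k$, and $\mathcal D_k$ be the probability, recourse cost, and mixed-integer feasible set of scenario $k$. Giving every scenario its own copy of $\x$ leads to the model
\begin{equation}
\label{eq:smip}
\min\Bigl\{\sum_{k=1}^K p_k(\vc^\top\x_k+\mathbf q_k^\top\y_k):\
\x_k=\sum_{k'=1}^K p_{k'}\x_{k'},\ (\x_k,\y_k)\in\mathcal D_k\ \ \forall\,k\in[K]\Bigr\},
\end{equation}
whose equations are the \emph{nonanticipativity constraints} (NACs). Convexifying each $\mathcal D_k$ gives a lower bound $\zCG$, which can be computed by column generation \cite{LS} or by dual decomposition \cite{CS}.

To avoid carrying every NAC in the master problem, Kothari, Luedtke, and Marshall \cite{KLM} aggregate them using weights $\w$. This gives a bound $\zs(\w)\le\zCG$, and their \emph{quasi-gradient method} generates weights $\w^{(0)},\w^{(1)},\dots$ with the aim of closing the gap
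\[
\Delta_t:=\zCG-\zs(\w^{(t)})\ge0.
\]
Their convergence theorem \cite[Theorem~2]{KLM} concerns general Dantzig--Wolfe relaxations and step sizes that obey the Robbins--Monro conditions
\begin{equation}
\label{eq:rm}
\sum_{t=0}^\infty\alpha_t=\infty,\qquad \sum_{t=0}^\infty\alpha_t^2<\infty.
\end{equation}
The ``$\liminf$ convergence'' that their proof establishes is
\begin{equation}
\label{eq:goal}
\liminf_{t\to\infty}\Delta_t=0.
\end{equation}
Our purpose is to give a simpler proof of this result.

One point about the statement needs care. The theorem is printed with the conclusion
\begin{equation}
\label{eq:printed}
\liminf_{t\to\infty}\zs(\w^{(t)})=\zCG,
\end{equation}
which the last line of its proof infers from \eqref{eq:goal}. However, \eqref{eq:goal} says that the limit \emph{superior} of the bounds is $\zCG$, whereas \eqref{eq:printed} says that $\Delta_t\to0$. We show that \eqref{eq:printed} can fail under the hypotheses of \cite{KLM}, so the theorem has to be read as \eqref{eq:goal}.

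The bound $\zs$ belongs to the theory of surrogate duality \cite{Glover,GP}, in which residual-based searches for the weights were studied by Dyer \cite{Dyer} and by Kim and Kim \cite{KK}. For the method of \cite{KLM}, the only earlier proof we know is the original one. It follows the classical analysis of the subgradient method. Strong duality supplies an optimal multiplier $\vpi^*$, which is shown to be an optimal weight vector. The gap is then bounded by the inner product of $\vpi^*$ with the residual, and this bound is inserted into a recursion for $\|\w^{(t)}-\vpi^*\|^2$. From that proof we keep only the observation that each residual is orthogonal to the current weights.

The ingredients of our argument are classical. The square-root growth of a sum whose terms never make an acute angle with the preceding partial sum underlies Blackwell's approachability theorem \cite{Blackwell} and Novikoff's analysis of the perceptron \cite{Novikoff}. It has reappeared in work on gradient equilibrium \cite{AJT,LHJT}. Expressing the residual of an averaged solution through the displacement of the multipliers is standard in primal recovery for subgradient methods \cite{AW,LPS,NO}. Multiplicative-weights algorithms for linear programming also average solutions of aggregated problems \cite{AHK}.

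The closest precedent is the constraint aggregation principle of Ermoliev, Kryazhimskii, and Ruszczy\'nski \cite{EKR}. They optimize subject to a surrogate inequality weighted by the residual of the current point, and then average the solution into that point. The averages approach feasibility while every solution entering them costs at most the optimal value. Our observation is that the same reasoning applies directly to the method of \cite{KLM}, although that method never forms an average.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*)]
\item We prove \eqref{eq:goal} without multipliers or auxiliary results (Theorem~\ref{thm:main}). The proof covers every case of \cite[Theorem~2]{KLM}. It also covers constant step sizes and nonpolyhedral sets, and shows that the averaged solutions approach the optimal set.
\item We give a three-variable counterexample to \eqref{eq:printed} (Example~\ref{ex:counter}) and a sufficient condition for it (Proposition~\ref{prop:last}). Neither is used in the proof of Theorem~\ref{thm:main}.
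\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:general} treats general Dantzig--Wolfe relaxations, with the main proof in Section~\ref{sec:proof}. Section~\ref{sec:smip} returns to SMIPs, and Section~\ref{sec:conclusion} concludes.

\section{Weight Updates for Dantzig--Wolfe Decomposition}
\label{sec:general}

We describe the method in Section~\ref{sec:review}, prove its convergence in Section~\ref{sec:proof}, and examine the printed conclusion \eqref{eq:printed} in Section~\ref{sec:last}. All norms are Euclidean.

\subsection{Aggregated Column Generation Review}
\label{sec:review}

Let $\X\subset\mathbb R^n$ be compact, so that $P:=\conv(\X)$ is compact and convex. In \cite{KLM}, $\X$ is a bounded mixed-integer set and $P$ is a polytope. Write $\g(\x):=\vb-A\x\in\mathbb R^m$ for the residual of the linking constraints $A\x=\vb$. The Dantzig--Wolfe relaxation, assumed feasible as in \cite{KLM}, is
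\begin{equation}
\label{eq:dw}
\zCG=\min\{\vc^\top\x:\ \g(\x)=\mathbf 0,\ \x\in P\}.
\end{equation}
Fix a partition of the $m$ linking constraints into $r$ groups, and let a subscript $\ell\in[r]$ select the entries of a vector that belong to group $\ell$. For weights $\w\in\mathbb R^m$, the aggregated relaxation is
\begin{equation}
\label{eq:surr}
\zs(\w)=\min\{\vc^\top\x:\ \w_\ell^\top\g_\ell(\x)=0\ \ \forall\,\ell\in[r],\ \x\in P\}.
\end{equation}
Its feasible set is compact and contains that of \eqref{eq:dw}. Hence the minimum is attained and $\zs(\w)\le\zCG$. Algorithm~\ref{alg:qg} is the method of \cite[Algorithm~2]{KLM}, run indefinitely. There it is stated with $\w^{(0)}=\mathbf 1$.

\begin{algorithm}[H]
\caption{Quasi-Gradient Method \cite{KLM}}
\label{alg:qg}
\begin{algorithmic}[1]
\State \textbf{Input:} Weights $\w^{(0)}\in\mathbb R^m$ and step sizes $\alpha_t\ge0$.
\For{$t=0,1,2,\dots$}
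\State Let $\x^{(t)}$ be any optimal solution of \eqref{eq:surr} for $\w=\w^{(t)}$.
\State $\g^{(t)}\gets\g(\x^{(t)})$ and $\w^{(t+1)}\gets\w^{(t)}+\alpha_t\g^{(t)}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence by Averaging}
\label{sec:proof}

Let $S_T:=\sum_{t<T}\alpha_t$. Once $S_T>0$, define the averaged solution
\[
\avg^{(T)}:=\frac1{S_T}\sum_{t<T}\alpha_t\x^{(t)}\in P.
\]

\begin{theorem}[Convergence of the Weight Updates]
\label{thm:main}
Suppose that the step sizes are bounded and $S_T\to\infty$, as is the case under \eqref{eq:rm}. Then, for any initial weights, every limit point of $\{\avg^{(T)}\}$ is optimal for \eqref{eq:dw}, and
\[
\liminf_{t\to\infty}\bigl(\zCG-\zs(\w^{(t)})\bigr)=0.
\]
\end{theorem}

\begin{proof}
Adding the equations in \eqref{eq:surr} shows that $\g^{(t)}$ is orthogonal to $\w^{(t)}$. Since $\alpha_t$ and $\g^{(t)}$ are bounded, the Pythagorean theorem gives
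\begin{equation}
\label{eq:pyth}
\|\w^{(T)}\|^2=\|\w^{(0)}\|^2+\sum_{t<T}\alpha_t^2\|\g^{(t)}\|^2=O(S_T).
\end{equation}
As $\g$ is affine, it follows that
\begin{equation}
\label{eq:avg}
\g(\avg^{(T)})=\frac1{S_T}\sum_{t<T}\alpha_t\g^{(t)}=\frac{\w^{(T)}-\w^{(0)}}{S_T}\longrightarrow\mathbf 0.
\end{equation}
So every limit point of $\{\avg^{(T)}\}$ is feasible for \eqref{eq:dw}. It is then optimal, because each $\x^{(t)}$ costs at most $\zCG$. By compactness of $P$, the weighted mean gap $S_T^{-1}\sum_{t<T}\alpha_t\Delta_t=\zCG-\vc^\top\avg^{(T)}$ therefore tends to zero. Since $\Delta_t\ge0$ and $S_T\to\infty$, this forces $\liminf_t\Delta_t=0$.
\end{proof}

In particular, the best bound found, $\max_{t\le T}\zs(\w^{(t)})$, converges to $\zCG$. The slack-variable extension in \cite[Corollary~1]{KLM} is a special case.

\begin{corollary}[Inequality Constraints]
Theorem~\ref{thm:main} holds for linking constraints $A\x\le\vb$ when Algorithm~\ref{alg:qg} is applied to $A\x+\mathbf s=\vb$, with $\mathbf s$ in the box $B:=\prod_{j=1}^m[0,\,b_j-\min_{\x\in\X}A_j\x]$.
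\end{corollary}

\begin{proof}
If $\x\in P$ and $A\x\le\vb$, then $\vb-A\x\in B$, so the reformulation leaves $\zCG$ unchanged. Apply Theorem~\ref{thm:main} to the compact set $\X\times B$.
\end{proof}

No quantitative information is lost by avoiding duality. If $P$ is a polytope, linear programming duality provides $\vpi^*$ with $\vc^\top\x+\vpi^{*\top}\g(\x)\ge\zCG$ for all $\x\in P$. Taking $\x=\avg^{(T)}$ and using \eqref{eq:avg} gives
\begin{equation}
\label{eq:rate}
\sum_{t<T}\alpha_t\Delta_t\le\vpi^{*\top}(\w^{(T)}-\w^{(0)}).
\end{equation}
Under \eqref{eq:rm}, the identity in \eqref{eq:pyth} shows that the weights are bounded. Thus we also recover the estimate $\sum_t\alpha_t\Delta_t<\infty$ from the proof in \cite{KLM}.

\subsection{Convergence of the Whole Sequence of Bounds}
\label{sec:last}

The next example meets all the hypotheses of \cite[Theorem~2]{KLM} and violates \eqref{eq:printed}. Its step sizes are nonincreasing, and every aggregated problem it encounters has a unique optimal solution.

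\begin{example}[The gap need not tend to zero]
\label{ex:counter}
Minimize $y$ over $(u,v,y)\in\X=[-1,1]^3$, with five linking constraints in two groups whose residuals are
\[
\g_1=(u,v),\qquad \g_2=(y,y,v).
\]
Only the origin is feasible, so $\zCG=0$. Starting from $\w^{(0)}=\mathbf 1$, the weights keep the form $\w_1^{(t)}=(a_t,\beta_t)$ and $\w_2^{(t)}=(d_t,d_t,\beta_t)$. The aggregated constraints are
\[
a_tu+\beta_tv=0,\qquad 2d_ty+\beta_tv=0.
\]
Put $s_t:=|a_t|$. We choose the step sizes recursively so as to maintain
\begin{equation}
\label{eq:inv}
0<s_t\le d_t\le1\le\beta_t,
\end{equation}
which holds at $t=0$. Under \eqref{eq:inv}, each $u\in[-1,1]$ determines a feasible point, with $v=-a_tu/\beta_t$ and $y=a_tu/(2d_t)$. The unique optimum has $u=-\sign(a_t)$, and hence
\begin{equation}
\label{eq:dyn}
\Delta_t=\frac{s_t}{2d_t},\qquad s_{t+1}=|s_t-\alpha_t|,\qquad
d_{t+1}=d_t-\frac{\alpha_ts_t}{2d_t},\qquad \beta_{t+1}\ge\beta_t.
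\end{equation}
Call iteration $t$ \emph{bad} if $\Delta_t>1/4$, that is, if $d_t<2s_t$. Set
\[
\alpha_t:=\begin{cases}s_t+s_t^2/9&\text{if $t$ is bad},\\ 2s_t&\text{otherwise},\end{cases}
\qquad\text{so that}\qquad
s_{t+1}=\begin{cases}s_t^2/9&\text{if $t$ is bad},\\ s_t&\text{otherwise}.\end{cases}
\]
By \eqref{eq:inv} and \eqref{eq:dyn}, $d_t\ge d_{t+1}\ge d_t-\alpha_t/2$. If $t$ is not bad, this gives $d_{t+1}\ge s_t=s_{t+1}$. If $t$ is bad, it gives
\begin{equation}
\label{eq:afterbad}
d_{t+1}\ge s_t-\tfrac59s_t\ge\tfrac13s_t=\sqrt{s_{t+1}}\ge s_{t+1}.
\end{equation}
Thus \eqref{eq:inv} holds for all $t$, and $\alpha_t=s_t+s_{t+1}$ is positive and nonincreasing.

Since $s_t\ge\alpha_t/2$ and $d_t\le1$, we have $d_t-d_{t+1}\ge\alpha_t^2/4$, and so $\sum_t\alpha_t^2\le4$. It follows that infinitely many iterations are bad, since otherwise $\alpha_t$ would eventually be a positive constant.

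It remains to check that $\sum_t\alpha_t=\infty$. Let $i<j$ be successive bad iterations, and let $\sigma\le1/9$ be the common value of $s_{i+1},\dots,s_j$. For $i<t<j$ we have $d_t^2-d_{t+1}^2\le2d_t(d_t-d_{t+1})=\alpha_t\sigma$. Summing, and using \eqref{eq:afterbad} and $d_j<2\sigma$, we obtain
\[
\sum_{i<t<j}\alpha_t\ \ge\ \frac{d_{i+1}^2-d_j^2}{\sigma}\ \ge\ 1-4\sigma\ \ge\ \frac59.
\]
The step sizes therefore satisfy \eqref{eq:rm}, and yet $\liminf_t\zs(\w^{(t)})\le-1/4<\zCG$.
\end{example}

In this example the set $\g(P)$ of possible residuals has empty interior. A Slater-type condition restores \eqref{eq:printed}. The last step of the proof below is a familiar argument from the analysis of subgradient methods; see, e.g., \cite{AIS}.

\begin{proposition}
\label{prop:last}
Suppose that \eqref{eq:rm} holds, that $\w_\ell^{(0)}\ne\mathbf 0$ for every $\ell\in[r]$, and that $\mathbf 0$ is an interior point of $\g(P)$. Then $\Delta_t\to0$.
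\end{proposition}

\begin{proof}
Let $\g(P)$ contain the closed ball of radius $\rho>0$ about $\mathbf 0$, and put
\[
L:=\rho^{-1}\max_{\x,\y\in P}\vc^\top(\y-\x),\qquad
M:=\max_{\x\in P}\|\g(\x)\|,\qquad
\mu:=\min_{\ell\in[r]}\|\w_\ell^{(0)}\|.
\]
For any $\x\in P$ and $\e\in\mathbb R^m$, there is $\x'\in P$ such that
\begin{equation}
\label{eq:mix}
\g(\x')\text{ is a multiple of }\g(\x)-\e
\qquad\text{and}\qquad
\vc^\top\x'\le\vc^\top\x+L\|\e\|.
\end{equation}
Indeed, if $\e=\mathbf 0$, take $\x'=\x$. Otherwise choose $\y\in P$ with $\g(\y)=-\rho\e/\|\e\|$, and take $\x'=(\rho\x+\|\e\|\y)/(\rho+\|\e\|)$.

First apply \eqref{eq:mix} with $\x=\avg^{(T)}$ and $\e=\g(\x)$. Then $\x'$ is feasible for \eqref{eq:dw}, so \eqref{eq:avg} gives $\sum_{t<T}\alpha_t\Delta_t\le L\|\w^{(T)}-\w^{(0)}\|$. By \eqref{eq:rm} and the identity in \eqref{eq:pyth}, we get $\sum_t\alpha_t\Delta_t<\infty$.

Next let $\w,\w'$ be $\w^{(t)},\w^{(t+1)}$ in either order. The Pythagorean identity holds within each group, so $\|\w'_\ell\|\ge\mu$. Let $\x$ be optimal in \eqref{eq:surr} for $\w$, and let $\e_\ell$ be the orthogonal projection of $\g_\ell(\x)$ onto the line spanned by $\w'_\ell$. Since $\w_\ell^\top\g_\ell(\x)=0$,
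\[
\|\e_\ell\|=\frac{|(\w'_\ell-\w_\ell)^\top\g_\ell(\x)|}{\|\w'_\ell\|}\le\frac{\alpha_tM}{\mu}\|\g_\ell(\x)\|.
\]
The point $\x'$ from \eqref{eq:mix} is feasible in \eqref{eq:surr} for $\w'$. Using both orders gives $|\Delta_{t+1}-\Delta_t|\le C\alpha_t$ with $C:=LM^2/\mu$. Consequently
$|\Delta_{t+1}^2-\Delta_t^2|\le2C\alpha_t\Delta_t+C^2\alpha_t^2$,
which is summable. Hence $\Delta_t$ converges, and its limit is zero by Theorem~\ref{thm:main}.
\end{proof}

\section{Application to Two-Stage Stochastic Mixed-Integer Programs}
\label{sec:smip}

For \eqref{eq:smip} with compact scenario sets, take $\X=\mathcal D_1\times\dots\times\mathcal D_K$ and form one group of NACs for each first-stage variable. The experiments in \cite{KLM} use this formulation with $\w^{(0)}=\mathbf 0$. By Theorem~\ref{thm:main}, the best bound found converges to $\zCG$, and the averages of the master solutions approach the optimal set of the fully disaggregated relaxation.

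Suppose in addition that $\alpha_t=\alpha>0$ is constant, and let $M$ bound the norm of the NAC residual on $\X$. Then \eqref{eq:pyth} gives $\|\w^{(T)}\|\le\alpha M\sqrt T$, and \eqref{eq:avg} and \eqref{eq:rate} yield
\[
\|\g(\avg^{(T)})\|\le\frac{M}{\sqrt T},\qquad
\min_{t<T}\Delta_t\le\frac{M\|\vpi^*\|}{\sqrt T}.
\]
Neither estimate depends on $\alpha$. Here $\w^{(T)}=\alpha T\,\g(\avg^{(T)})$, so each NAC is weighted in proportion to its violation at the averaged solution. This is the weighting rule of \cite{EKR}.

\section{Conclusion}
\label{sec:conclusion}

The quasi-gradient method converges because its steps are orthogonal to its weights. The weights then grow too slowly for the average residual to stay away from zero, so the averaged solutions become feasible and their cost rises to $\zCG$. Individual bounds can still fall short by a fixed amount infinitely often, and an implementation should therefore report the best bound found. The step sizes in Example~\ref{ex:counter} are tailored to the instance. We leave open whether the gap always tends to zero for the particular rule $\alpha_t=\alpha_0/(t+1)$.

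\end{document}
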